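# EXACT ORDERS IN THE GLIVENKO-CANTELLI THEOREM FOR SUMS OF MANY MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $X_j^i$, $i=1,\dots,k$, $j=1,2,\dots$, be independent chance variables, where $X_j^i$ has the distribution function $F_i$. Let $g=(g_1,\dots,g_k)$ consist of real functions, each nondecreasing or nonincreasing. Write $F(x\mid g)$ for the probability that $\sum_i g_i(X_1^i)<x$, and $F_n^*(x\mid g)$ for the proportion of indices $j\le n$ with $\sum_i g_i(X_j^i)<x$. Put

$$\Delta_{n,k}=\sup_g\,\sup_x\,|F_n^*(x\mid g)-F(x\mid g)|. \tag{1}$$

Wolfowitz [1] proved that, for fixed $k$, this tends to zero with probability one when the $g_i$ are required to be linear. In the linear case his hypothesis of independent coordinates later proved unnecessary, and the expected distance is at most a constant times $\sqrt{k/n}$ (see [2]). We ask what happens when arbitrary monotone changes of scale are allowed.

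Independence now becomes essential (remark a) below). In return, (1) is distribution-free, like the classical statistic. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)^k$, let $\mu_n$ be their empiric measure, and let $|A|$ denote Lebesgue measure. Let $\mathcal A$ be the class of sets $\{u:\sum g_i(u_i)<x\}$ with monotone $g_i$. The quantile transformation gives

$$\Delta_{n,k}=\sup_{A\in\mathcal A}\big|\mu_n(A)-|A|\big| \tag{2}$$

when the $F_i$ are continuous, and an inequality $\le$ in general. We measure the distance between sets by $|A\triangle A'|$. The letters $c,C$ denote positive absolute constants whose values may change.

**THEOREM.** *Let $k\ge2$, let the $F_i$ be continuous, and put $\kappa=k\log k$, $N=n/\kappa$.*

*(i) If $N<2$, then $E\Delta_{n,k}\ge c$. If $N\ge2$, then*

$$c\,\frac{(\log N)^{3/4}}{\sqrt N}\le E\Delta_{n,k}\le C\,\frac{(\log N)^{3/4}}{\sqrt N}+C\,\frac{\log N}{\sqrt N}\min\Big\{1,\sqrt{\frac{\log\log n}{\log k}}\Big\}. \tag{3}$$

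*Thus the exact order is $N^{-1/2}(\log N)^{3/4}$ whenever $N\ge2$ and $\log k\ge\sqrt{\log N}\,\log\log n$.*

*(ii) For any sequence $k_n\ge2$, we have $\Delta_{n,k_n}\to0$ with probability one if and only if $k_n\log k_n=o(n)$.*

*(iii) For $0<\epsilon\le c$, the logarithm of the least size of an $\epsilon$-net for $\mathcal A$ lies between $c\kappa/\epsilon$ and $C\kappa/\epsilon$.*

In particular, when $k^{-a}\le\epsilon\le c$, the number of observations needed to make $E\Delta_{n,k}\le\epsilon$ has exact order

$$k\log k\;\epsilon^{-2}\big(\log(1/\epsilon)\big)^{3/2},$$

with constants depending only on $a$. For fixed $k\ge3$ the two sides of (3) differ by a factor of order $(\log n)^{1/4}$, and we have not closed that gap.

For fixed $k$, mere convergence follows from the Glivenko-Cantelli theorem for monotone sets [3], but over that larger class the distance is at least of order $n^{-1/k}$. For $k=2$ the two classes essentially coincide, and the order $n^{-1/2}(\log n)^{3/4}$ is due to Leighton and Shor [4] and Shor [5]; see also [6]. Sums of monotone functions have been studied in regression [7], [8], and uniform laws for product measures, with a different estimator, in [9]. We know of no published determination of the order of (1) in dimensions above two.

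Say that a class *shatters* a finite set if it cuts out all its subsets. Let $T_s(\mathcal C)$ be the expected number of subsets that $\mathcal C$ cuts out of $\{U_1,\dots,U_s\}$. We use two known facts. First, a class cuts out of a finite set no more subsets than it shatters [10]. Second, by the relative Vapnik-Chervonenkis inequalities in the form proved in [11], with probability at least $1-8e^{-y}$ all $A\in\mathcal C$ satisfy

$$|A|\le2\mu_s(A)+z,\qquad \mu_s(A)\le2|A|+z,\qquad z=\frac{5(\log T_{2s}(\mathcal C)+y)}{s}. \tag{4}$$

All our classes have jointly measurable Borel parametrizations, so the suprema are measurable after completion.

The first two lemmas concern the following class. Choose at most $m$ Borel subsets of the $k$ coordinate intervals, disjoint within each coordinate, with total length at most $K$, where $K\ge2$. Call them *pieces*. Call a Borel function on the cube *coarse* if it is unchanged when a coordinate moves within a piece. Let $R$ be a set with coarse indicator, and assume that either $R$ is the whole cube or $K=k$. Let $W$ be an affine space of coarse functions, of dimension at most $d$, closed under addition of constants. Let $\mathcal C$ consist of the sets

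$$R\cap\Big\{u:\ w(u)+\sum_i g_i(u_i)<0\Big\},\qquad w\in W, \tag{5}$$

where each $g_i$ is nondecreasing on each piece and zero off the pieces. Put $\rho=m|R|\log(1+K)$.

**LEMMA 1.** $\ T_s(\mathcal C)\le s^d\exp(2e\sqrt{\rho s})$.

**PROOF.** We count chambers, in the manner of Kabluchko, Vysotsky and Zaporozhets [12]. For an arrangement of hyperplanes, let $\pi(t)$ be the characteristic polynomial with its coefficients replaced by their absolute values. We claim that, for $t\ge1$, an affine subspace $M$ of codimension at least $b$ meets at most $t^{-b}\pi(t)$ open chambers.

For the empty arrangement, $\pi(t)$ is $t$ raised to the dimension, and the claim is clear. Adding a hyperplane $H$ adds to $\pi$ the polynomial of the arrangement induced in $H$ [13]. If $M$ lies in $H$ or misses $H$, the number of chambers met does not increase. Otherwise it increases by at most the number of induced chambers met by $M\cap H$, which has codimension at least $b$ in $H$. The claim follows by induction.

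Let $p_D$ be the probability that $U_1,\dots,U_D$ are shattered. Condition on the piece containing each coordinate of each point, and on the coordinate itself when it lies in no piece. This determines whether all the points are in $R$, as shattering requires. It also determines the restriction $W_D\subset\mathbb R^D$ of $W$ to the points.

Let $n_a$ coordinates fall in piece $a$, and introduce a real unknown for each of them. Let $\Sigma$ be the linear map into $\mathbb R^D$ which adds the unknowns belonging to each point. Consider the hyperplanes on which two unknowns of the same piece are equal. The orders within the pieces select a chamber $\Gamma$, uniformly distributed over the $\prod n_a!$ chambers. For this arrangement, $\pi(t)=\prod_a t(t+1)\cdots(t+n_a-1)$.

If the points are shattered, a small perturbation shows that the convex set $\Sigma\Gamma+W_D$ meets every open orthant. It therefore has full dimension and contains the origin. So $\Gamma$ meets $\Sigma^{-1}(-W_D)$, and this subspace has codimension at least $D-d$. By the claim, the conditional probability of shattering is at most

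$$t^{d-D}\prod_a\binom{t+n_a-1}{n_a}\le t^{d-D}(1+K)^{mt}(1+1/K)^{\sum n_a}.$$

Here we used $\binom{t+n-1}{n}z^n\le(1-z)^{-t}$ with $z=K/(K+1)$.

Under either assumption on $R$, the last factor has integral at most $(e|R|)^D$ over the event that all points lie in $R$. Put $\lambda=m\log(1+K)$. When $D\ge\lambda$, the choice $t=D/\lambda$ gives

$$p_D\le D^d(e^2\rho/D)^D .$$

When $1\le D<\lambda$, the same bound follows from $p_D\le|R|^D$. Hence

$$T_s(\mathcal C)\le\sum_D\binom sD p_D\le s^d\sum_D\frac{(e^2\rho s)^D}{(D!)^2}\le s^d\exp(2e\sqrt{\rho s}).$$

This proves Lemma 1.

**LEMMA 2.** *Let $0<\epsilon\le\frac12$ and $H=\rho/\epsilon+d\log(2d/\epsilon)$.*

*(a) The class $\mathcal C$ has an $\epsilon$-net of size at most $e^{CH}$.*

*(b) Suppose that $d=1$ and that the pieces are intervals. Then every member of $\mathcal C$ is within $\epsilon$ of a member whose $g_i$ are step functions on the pieces, with at most $2m+CH$ steps altogether.*

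**PROOF.** Take $s=\lceil C_1H/\epsilon\rceil$, with $C_1$ so large that $\epsilon s\ge20$ and, by Lemma 1, $\log T_{2s}\le\epsilon s/20$.

(a) Suppose that $M=\lfloor2T_s\rfloor+1$ members are pairwise more than $\epsilon$ apart. They cut out distinct subsets of the sample with probability at least $1-M^2e^{-\epsilon s}/2\ge\frac12$. Then $T_s\ge M/2$, a contradiction.

(b) Fix $A\in\mathcal C$. Apply (4), with $y=3$, to the sets $A\triangle A'$, and apply Markov's inequality to the number of subsets cut out. We obtain a sample, with distinct coordinates, having two properties. Every member agreeing with $A$ on the sample is within $\epsilon$ of $A$. No subset of more than $\log_2(3T_s)\le CH$ points is shattered.

Add a small constant to $w$ if necessary. For some $\gamma>0$, the sum in (5) is then at most $-\gamma$ at the sample points in $A$, and at least $\gamma$ at those in $R\setminus A$. Keep $w$ fixed and regard these inequalities as constraints on unknowns, weakly ordered within each piece, as in Lemma 1. Call a maximal run of equal unknowns in a piece a *block*. Choose a solution with the least number $b$ of blocks and, subject to this, with the greatest number of tight constraints.

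The tight constraints have rank at least $b-m$ in the block values. Otherwise some direction preserving them would be nonconstant on a piece. Moving along it, with the appropriate sign, would merge two blocks or tighten a further constraint.

So there are at least $(b-m)/2$ linearly independent tight constraints with the same sign. Subtract their common value $\pm\gamma$ from $w$. Small changes of the block values now give every pattern of signs at the corresponding points, so these points are shattered. Hence $b\le m+CH$. Extend the block values to nondecreasing step functions, using one step on each piece that contains no unknown. This proves Lemma 2.

Take each coordinate interval as one piece, and allow for the $2^k$ choices of direction. Lemmas 1 and 2 then give

$$\log T_s(\mathcal A)\le C\sqrt{\kappa s}\qquad(s\ge\kappa), \tag{6}$$

and the upper bound in (iii). The exponent $3/4$ needs finer nets.

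**LEMMA 3.** *There are sets $\mathcal M_j$, $j\ge0$, each of at most $\exp(C2^j)$ functions, such that every nondecreasing $h:[0,1]\to[-1,1]$ satisfies*

$$\sum_j4^j\operatorname{dist}_{L^2}(h,\mathcal M_j)^2\le C.$$

**PROOF.** Let $h^{(l)}$ be the polygonal interpolant of $h$ at the multiples of $2^{-l}$, and put $h_l=h^{(l+1)}-h^{(l)}$. Then $h=h^{(0)}+\sum h_l$ in $L^2$. The slopes of the $h^{(l)}$ form a nonnegative martingale with mean at most $2$. By Burkholder's weak type $(1,1)$ inequality [14], its square function is bounded in $L^{4/5}$. Put $a_l=\|h_l'\|_{4/5}$. The reversed Minkowski inequality in $L^{2/5}$ gives

$$\sum a_l^2\le\Big\|\sum (h_l')^2\Big\|_{2/5}\le C.$$

The function $h_l$ is a sum of $2^l$ disjoint tents. Their heights form a vector of $\ell_{4/5}$ norm at most $2^{l/4}a_l$, and $\|h_l\|_2$ is at most $2^{-l/2}$ times its Euclidean norm.

The estimates of Schütt and of Edmunds and Triebel [15, Theorem 2] imply that, for every $s>0$, the unit ball of $\ell_{4/5}^M$ is covered by at most $2^s$ Euclidean balls of radius

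$$CM^{-3/4}\min\{(M/s)^{7/8},(M/s)^2\}.$$

For $l\le8j$, round $a_l$ up to a multiple $\bar a_l$ of $1/(j+1)$, and use this covering with $M=2^l$ and $s=2^{j-|l-j|/16}$. It approximates $h_l$ to within $C2^{-j}2^{-|l-j|/16}\bar a_l$.

Discard the levels $l>8j$ and round $h^{(0)}$, at a cost of $C4^{-j}$. There are at most $\exp(C2^j)$ possible outcomes, and they form $\mathcal M_j$. We obtain

$$2^j\operatorname{dist}(h,\mathcal M_j)\le C\sum_l2^{-|l-j|/16}a_l+\frac C{j+1}.$$

The right side has bounded $\ell_2$ norm in $j$. This proves Lemma 3.

**LEMMA 4.** *Let $L=10\log n$ and $K=L^6$. Suppose that $n\ge3$ and $K<k\le n$, and put $\tau=\log K/\log k$. For $1\le2^j\le\sqrt n$ there are families $\mathcal N_j$, each of at most $\exp(C\kappa2^j)$ sets, such that every $A\in\mathcal A$ satisfies*

$$\sum_j\big(2^j\operatorname{dist}(A,\mathcal N_j)-C\tau\big)_+^2\le C. \tag{7}$$

**PROOF.** Reflections multiply the sizes by at most $2^k$, so we may take all the $g_i$ nondecreasing. Replacing $g_i(u)$ by $g_i(u)+\eta u$ and letting $\eta\downarrow0$, we may take them strictly increasing. We may also assume that $g_i(\frac12)=0$.

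Let $Y_i=g_i(U_1^i)$ and $S=\sum Y_i-x$, so that $A=\{S<0\}$. Let $\tilde Y_i$ be the difference of two independent copies of $Y_i$. Multiply $S$ by a positive number so that $\sum E\min(1,\tilde Y_i^2)=K$. Since zero is a median of each $Y_i$,

$$\sum E\min(1,Y_i^2)\le2K. \tag{8}$$

Fix $j$ and put $\epsilon=\tau2^{-j-1}$. Then $1/n\le\epsilon\le\frac12$ and $k\log K/\epsilon=2\kappa2^j$.

Let $O_i$ be the largest open interval, possibly empty, with endpoints among $1/k,\dots,(k-1)/k$, on which $|g_i|\le1$. Let $E_i$ be its complement in $(0,1)$. By (8), $\sum|E_i|\le3K$. There are at most $k^{2k}$ possible systems of such intervals.

By a *tail class* we mean a class (5) whose pieces are the $E_i$ and whose $R$ is the cube. By Lemma 2(a), a tail class with $d\le Ck/(L\epsilon)$ has an $\epsilon$-net of size at most $\exp(C\kappa2^j)$. We shall approximate $A$ by means of at most $\exp(C\kappa2^j)$ tail classes, listed independently of $A$.

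Let $\phi_i$ be the characteristic function of $Y_i$, and put $\psi=\sum(1-|\phi_i|)$. Let $r$ be the least $\xi\in[1,n]$ with $\psi(\xi)\le L$, or $r=n$ if there is none. Put $\ell=1/(r\sqrt K)$.

Since $\psi(\xi)\ge\frac12\sum E(1-\cos\xi\tilde Y_i)$, Jensen's inequality gives

$$\int_{-1}^1e^{-\psi/2}\,d\xi\le\sup_{y\ne0}\int_{-1}^1\exp\Big(-\frac K4\,\frac{1-\cos\xi y}{\min(1,y^2)}\Big)d\xi\le\frac C{\sqrt K}.$$

The range $1<|\xi|<r$ adds at most $2ne^{-L/2}\le C/\sqrt K$.

If $G$ is a uniformly random subset of the indices, then $E\prod_{i\in G}|\phi_i|\le e^{-\psi/2}$. Hence the indices can be split into two groups $G$, each satisfying $\int_{-r}^r\prod_{i\in G}|\phi_i|\le C/\sqrt K$. Esseen's inequality [16] states that $P\{|Z-a|\le y\}\le Cy\int_{-1/y}^{1/y}|\phi|$ when $Z$ has characteristic function $\phi$. For both groups it yields

$$\sup_aP\Big\{\Big|\sum_{i\in G}Y_i-a\Big|\le y\Big\}\le C\Big(\frac y{\sqrt K}+\ell\Big)\qquad(y\ge0). \tag{9}$$

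*First suppose that $\ell\le\epsilon$.* Cover $[1/k,1-1/k]$, in each coordinate, by the intervals $I=[2^{-t-1},2^{-t}]$, $1\le t\le\log_2k$, and their reflections. There are $B\le C\kappa$ pairs $(i,I)$.

Let $b_i$ be $g_i$ clipped at $\pm1$, and let $a_{iI}=\sup_I|b_i|$. On the adjacent outer interval of length $|I|/2$ we have $|b_i|\ge a_{iI}$. So (8) gives $\sum|I|a_{iI}^2\le4K$. Choose positive integers $p_{iI}$, with sum at most $5B$, such that $|I|a_{iI}^2\le p_{iI}K/B$. There are at most $2^{5B}$ such arrays.

On each $I$, divide $b_i$ by $(p_{iI}K/(B|I|))^{1/2}$, transfer the result to $[0,1]$, and apply Lemma 3. This gives functions $\hat b_i$, from a list of at most $\exp(C\kappa2^j)$ systems, such that

$$\sum_i\int_{O_i}(\hat b_i-g_i)^2\le K\theta_j^24^{-j},\qquad \sum_j\theta_j^2\le C.$$

For each group $G$, let $Z_G$ be $\sum_{i\in G}(\hat b_i-g_i)1_{O_i}$ minus its mean. Then $E|Z_G|\le\sqrt K\theta_j2^{-j}$. Put $\hat A=\{S+\sum_GZ_G<0\}$. This set lies in a tail class with $d=1$, determined by the $O_i$ and the $\hat b_i$.

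On $A\triangle\hat A$ we have $|S|\le2|Z_G|$ for one of the two groups. Condition on the coordinates in that group and apply (9) to the other. We obtain

$$|A\triangle\hat A|\le C(\theta_j2^{-j}+\epsilon). \tag{10}$$

*Now suppose that $\ell>\epsilon$.* Then $r<n$, so $\psi(r)\le L$. Write $\phi_i(r)=|\phi_i(r)|e^{\sqrt{-1}\,\alpha_i}$. On $O_i$, let $z_i$ be $g_i$ rounded to the nearest point of $(\alpha_i+2\pi\mathbb Z)/r$. Put $f_i=(g_i-z_i)1_{O_i}$. Then $|f_i|\le\pi/r$ and

$$\sum Ef_i^2\le Cr^{-2}\sum E\big(1-\cos(rY_i-\alpha_i)\big)\le CL/r^2 .$$

Let $Z=\sum(f_i-Ef_i)$ and $y=C_2L/r$, with $C_2$ a large absolute constant. Bernstein's inequality gives $P\{|Z|\ge y\}\le2e^{-L}\le\epsilon$. Put

$$S_0=S-Z,\qquad R=\{-y\le S_0<y\}.$$

Off $R$, the sets $A$ and $\{S_0<-y\}$ agree except on a set of measure at most $\epsilon$. Also $|R|\le CL\ell$ by (9).

Apply Lemma 2(b) to $A\cap R$, with $k$ in the role of the total length. As pieces take the intervals in the $O_i$ on which $z_i$ is constant. Let $W$ consist of $\sum g_i1_{E_i}$ plus the constants. Both $S_0$ and the members of $W$ are coarse, and we may take $m=\lceil3kr\rceil$. Since $r<1/(\epsilon\sqrt K)$,

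$$m\le\frac{Ck}{L\epsilon},\qquad \rho\le Ckr\cdot L\ell\cdot\log(1+k)\le\frac{CkL^2}{\sqrt K}=\frac{Ck}L .$$

We obtain a sum $\hat S$ for which $R\cap\{\hat S<0\}$ is within $\epsilon$ of $A\cap R$. Up to an additive constant, its terms equal $g_i$ on $E_i$ and are step functions on $O_i$, with at most $d_0=Ck/(L\epsilon)$ steps altogether. The sum $S_0$ has the same form. Thus $A$ is within $2\epsilon$ of

$$\{S_0<-y\}\cup\big(\{S_0<y\}\cap\{\hat S<0\}\big). \tag{11}$$

Move all the jump points to multiples of $n^{-4}$. This changes each of the three sets in (11) by at most $Cd_0n^{-4}\le C\epsilon$. Each then lies in a tail class whose $W$ is spanned by the constants and the indicators of the steps. The number of these classes is at most $k^{2k}n^{Cd_0}\le\exp(C\kappa2^j)$.

Finally, take $\epsilon$-nets of all the tail classes listed in the two cases. Let $\mathcal N_j$ consist of the sets $A_1\cup(A_2\cap A_3)$ formed from their members, which includes the members themselves. Then (10) and (11) give (7). This proves Lemma 4.

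**LEMMA 5.** *Let $Q=\lceil\log_4k\rceil$ and $B=(k-1)Q$. To every system $h=(h_1,\dots,h_B)$ of nonincreasing functions from $[0,1]$ to $[0,1]$ one can assign a set $A_h\in\mathcal A$, of measure $\frac12$, so that*

$$|A_h\triangle A_{h'}|\ge\frac cB\sum_{b=1}^B\|h_b-h_b'\|_1 .$$

**PROOF.** Index the functions by pairs $(i,t)$ with $i<k$ and $1\le t\le Q$. Put $w_t=2^t/\sqrt B$. On $(4^{-t},4^{1-t}]$ define

$$G_i(v)=w_t\Big(1+h_{it}\Big(\frac{4^tv-1}3\Big)\Big),$$

and put $G_i=2w_Q$ on $(0,4^{-Q}]$. Then $G_i$ is nonincreasing. Let $g_i(u)=-G_i(2u)$ for $u\le\frac12$, and $g_i(u)=G_i(2-2u)$ otherwise. Put

$$S=\sum_{i<k}g_i(u_i),\qquad A_h=\{S<64(2u_k-1)\}.$$

We may write $S=\sum\varepsilon_iG_i(V_i)$, with independent fair signs $\varepsilon_i$ and uniform $V_i$. So $|A_h|=\frac12$. With primes referring to $h'$,

$$128\,|A_h\triangle A_{h'}|\ge E\big[\,|S-S'|;\ |S|\le64,\ |S'|\le64\,\big]. \tag{12}$$

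Let $\bar G$ be the function obtained when all the $h_{it}$ equal $1$. Then $G_i\le\bar G$, $\bar G^2\le32$, and $\sum_iE\bar G(V_i)^2\le16$. So the event $\Omega=\{\sum\bar G(V_i)^2\le64\}$ has conditional probability at least $\frac12$ given any one $V_i$.

Condition on $V\in\Omega$, and put $\sigma^2=\sum(G_i-G_i')^2(V_i)$. Khintchine's inequality gives $E|S-S'|\ge\sigma/\sqrt2$. By the inequalities of Chebyshev and Schwarz, the restriction in (12) removes at most $\sigma\sqrt{128}/64$. So at least $\sigma/2$ remains.

On $\Omega$ we also have $8\sigma\ge\sum(|G_i-G_i'|\bar G)(V_i)$. The right side of (12) is therefore at least

$$\frac1{32}\sum_i\int_0^1|G_i-G_i'|\,\bar G=\frac{6}{32B}\sum_{i,t}\|h_{it}-h_{it}'\|_1 .$$

This proves Lemma 5.

**PROOF OF THE THEOREM.** We begin with the upper bound in (3). Let $N\ge2$, and let $J$ be the largest integer with $2^J\le\sqrt N$. For $0\le j\le J$, let $\mathcal N_j$ contain a $2^{-j}$-net of $\mathcal A$ of size at most $\exp(C\kappa2^j)$, together with the family of Lemma 4 when that lemma applies. We may assume that the $\mathcal N_j$ increase with $j$ and contain the empty set. Let $A_j\in\mathcal N_j$ be nearest to $A$, and put $e_j(A)=|A\triangle A_j|\le2^{-j}$.

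Write $\nu(A)=\mu_n(A)-|A|$, and let $y\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-y}$,

$$|\nu(A')-\nu(A'')|\le Cy\Big(\sqrt{2^j|A'\triangle A''|/N}+2^j/N\Big)$$

for all $j\le J$ and all $A',A''\in\mathcal N_j$.

Next apply (4) to the sets $A\triangle A'$ with $A\in\mathcal A$ and $A'\in\mathcal N_J$. By (6), this class has $\log T_{2n}\le C\sqrt{n\kappa}$. So, with probability at least $1-8e^{-y}$, we have $|\nu(A)-\nu(A_J)|\le CyN^{-1/2}$ for all $A$. Summing along $\emptyset,A_0,\dots,A_J,A$ and integrating over $y$ gives

$$E\Delta_{n,k}\le CN^{-1/2}\Big(1+\sup_A\sum_{j\le J}\sqrt{2^je_j(A)}\Big). \tag{13}$$

The sum is always at most $J+1$. When Lemma 4 applies, (7) and Hölder's inequality bound it by $C(J+1)^{3/4}+C(J+1)\sqrt\tau$. When it does not apply, $\log k\le C\log\log n$. The upper bound in (3) follows.

For the lower bound we use Shor's construction by successive small triangles [5], in a Gaussian form. Let $J\ge1$ now be an integer to be chosen, and put $\theta=1/\lceil2\sqrt J\rceil$. Let $I$ run over the intervals of the grids of mesh $4^{-l}$, $0\le l<J$, in $[0,1]$. Let $\Lambda_I(v)$ be the distance from $v$ to the complement of $I$. Form

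$$f=\theta\sum_Iz_I\Lambda_I$$

one level at a time. Call $I$ *live* if the sum of the earlier levels has slope strictly between $-1$ and $1$ on $I$. Allow $z_I=\pm1$ for live intervals, and put $z_I=0$ for the others.

All slopes stay in $[-1,1]$, so $h(v)=1-v+f(v)$ is admissible in Lemma 5. There are at most $2^{4^J}$ such functions. The derivatives of different levels are orthogonal. Hence, at each level, the intervals which are not live have total length at most $J\theta^2\le\frac14$.

Let $I_0$ run over the maximal intervals at which two choices $z,z'$ differ. Both are live at $I_0$, and the later levels cancel at most a third of the area contributed there. Thus

$$\|h-h'\|_1\ge\frac\theta3\sum|I_0|^2 .$$

Define $Y(z)=\sqrt\theta\sum_I|I|\,\xi_{I,z}$. Here there is one independent standard normal variable $\xi_{I,z}$ for each $I$ and each assignment of $z$ on the intervals containing $I$, including $I$ itself. Then

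$$E(Y(z)-Y(z'))^2\le\tfrac83\theta\sum|I_0|^2\le8\|h-h'\|_1 .$$

Choosing at each live interval, from the top down, the sign with the larger $\xi$ gives $E\max Y\ge cJ\sqrt\theta\ge cJ^{3/4}$.

Now use these functions in each of the $B$ places of Lemma 5. Let $(\Gamma_h)$ be a centered Gaussian vector with the covariance of $(1_{A_h}(U_1)-\frac12)$. Its increments have variance $|A_h\triangle A_{h'}|$. Compare it with $B^{-1/2}$ times a sum of $B$ independent copies of $Y$. Lemma 5 and the Sudakov-Fernique inequality give

$$E\max_h\Gamma_h\ge c\sqrt B\,J^{3/4}. \tag{14}$$

We return to the sample by Lindeberg's method with a smoothed maximum, as in [17]. For $0<\beta\le1$, the function $\Phi(x)=\beta^{-1}\log\sum_he^{\beta x_h}$ exceeds $\max x_h$ by at most $B4^J/\beta$. Let $\langle\cdot\rangle$ denote averaging over $h$ with weights proportional to $e^{\beta x_h}$. For $0\le t\le1$, differentiation and Jensen's inequality give

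$$\Big|\frac{d^3}{dt^3}\Phi(x+t\zeta)\Big|\le8\beta^2\langle|\zeta|^3e^{|\zeta|}\rangle\langle e^{|\zeta|}\rangle .$$

The right side has expectation at most $C\beta^2$ when $\zeta$ is independent of $x$ and is either $\Gamma$ or the vector of centered indicators. Replacing the $n$ summands one at a time, we deduce from (14) that

$$nE\Delta_{n,k}\ge c\sqrt{nB}\,J^{3/4}-Cn\beta^2-B4^J/\beta .$$

For large $n/B$, take $\beta=(n/B)^{-1/3}$ and the largest $J$ with $4^J\le(n/B)^{1/6}$. The two error terms are then at most $C\sqrt{nB}$. Since $B$ has the order of $\kappa$, the lower bound in (3) holds for all $N$ above an absolute constant.

The measure $\mu_{n+1}$ is the average of the empiric measures obtained by omitting one point, so $E\Delta_{n,k}$ is nonincreasing in $n$. This gives $E\Delta_{n,k}\ge c$ for the remaining $N$, and completes (i).

One observation changes $\Delta_{n,k}$ by at most $1/n$. McDiarmid's inequality therefore gives

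$$P\{|\Delta_{n,k}-E\Delta_{n,k}|>y\}\le2e^{-2ny^2}.$$

So (ii) follows from (i) and the Borel-Cantelli lemma.

The upper bound in (iii) was obtained after Lemma 2. For the lower bound, divide $[0,1]$ into $M$ equal intervals and take $h_b(v)=1-v+\sum_Iz_{bI}\Lambda_I(v)$, with $z_{bI}=\pm1$. By the Gilbert-Varshamov bound, there are at least $e^{BM/8}$ arrays of signs, any two of which differ in at least $BM/4$ places. Each differing place contributes $1/(2M^2)$ to $\sum\|h_b-h_b'\|_1$. By Lemma 5 the corresponding sets are at least $c/M$ apart. Taking $M$ to be a small multiple of $1/\epsilon$ finishes the proof.

The argument may be summarized as follows.

A) Independence makes the orders of the sample in the different coordinates independent and uniform. Shattering forces these orders to select a chamber which meets a fixed subspace, and few chambers do (Lemma 1).

B) A monotone function can vary independently on about $\log k$ scales in the tails of its argument. The sum therefore contains about $k\log k$ copies of the planar problem (Lemma 5).

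C) If the characteristic functions are not simultaneously large at some nonzero frequency, the sum responds linearly to small changes in its terms. A square function estimate then gives the exponent $3/4$ (Lemma 3 and (10)).

D) If they are simultaneously large, the terms lie close to translates of one lattice. Their fine structure then matters only on a thin set, where few steps describe it (Lemma 2(b) and (11)). This use of large values of the characteristic function goes back to Halász [18].

We close with three remarks on the hypotheses.

a) Pairwise independence of the coordinates is not enough. Let $U^1,U^2$ be independent and uniform, and let $U^3=-U^1-U^2$ modulo $1$. Half of the mass lies on the plane $u_1+u_2+u_3=1$, and the rest on $u_1+u_2+u_3=2$. Given a sample, let $b\ge0$ have Lipschitz constant $1$ and be positive exactly on a small neighborhood of the observed first coordinates. The set $\{u_1-b(u_1)+u_2+u_3<1\}$ belongs to $\mathcal A$. It contains every observation on the first plane, yet has arbitrarily small probability. So the distance does not tend to zero.

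b) The $F_i$ may have atoms as far as the upper bound in (3) and the sufficiency in (ii) are concerned. This follows from the inequality stated with (2).

c) The second term on the right of (3) comes from the tail classes of Lemma 4, for which we use only the entropy bound of Lemma 2. We expect that this term can be omitted for every $k$. That is known for $k=2$, and is proved here when $\log k\ge\sqrt{\log N}\,\log\log n$.
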